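# THE DENSEST HEMISPHERE PROBLEM WITH BOUNDED COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given n vectors in dimension d, with repetitions allowed, the algorithm of Johnson and Preparata finds a hemisphere containing the most vectors in n^d·2^{O(d)} operations. If the coordinates are bounded integers, there are only 2^{O(d)} different vectors, and the search takes 2^{O(d²)} operations. We prove two matching lower bounds:

(i) under the Strong Exponential Time Hypothesis for randomized algorithms, and for any fixed 0 < γ ≤ 1 and ε > 0, the problem for n ≤ 2^{γd} vectors from {−1,0,1}^d cannot be solved in time O(2^{(1−ε)γd²});

(ii) under the Exponential Time Hypothesis, computing the distance from a Boolean function, given by a truth table of length N, to the nearest threshold function has time complexity N^{Θ(log N)}.

## 1. Introduction

Suppose that each of n voters approves, opposes or ignores each of d proposals, so that a voter is a vector P ∈ {−1,0,1}^d. A position is a vector x ∈ ℝ^d, and P supports it if x·P > 0. How long does it take to find the position with the most support?

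This is a special case of the problem studied by Johnson and Preparata [1]. For a list K of n nonzero integer vectors in dimension d, not necessarily distinct, it has two forms.

OPEN HEMISPHERE: Maximize, over x ∈ ℝ^d, the number of P in K with x·P > 0.

CLOSED HEMISPHERE: Maximize, over x ≠ 0, the number of P in K with x·P ≥ 0.

Johnson and Preparata solved both problems, and their weighted versions, in O(d2^d n^{d−1} log n) arithmetic operations for d ≥ 2. They also proved NP-hardness, and observed that their hard instances have coordinates of absolute value at most 4. For such inputs the two results are far apart. If the coordinates lie in {−B,…,B}, equal vectors can be merged, and the algorithm then takes (2B+1)^{d²+O(d)} operations. The reduction, however, spends a dimension on every Boolean variable, and is consistent with a 2^{O(d)} algorithm.

We show that the square in the exponent is necessary, and for a wide range of n we determine its coefficient. We write ETH and SETH for the Exponential Time Hypothesis and its strong form [2,3]. Randomized SETH is the version for bounded-error algorithms. Logarithms are to base 2.

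**Theorem 1.** *Fix an integer B ≥ 1 and ε > 0. Consider either HEMISPHERE problem for lists of n vectors from {−B,…,B}^d.*

*(a) Under SETH, it cannot be solved in time (B+1)^{(1−ε)d²} n^{O(1)}.*

*(b) Let 0 < γ ≤ log(B+1). Under randomized SETH, the instances with n ≤ 2^{γd} cannot be solved in time O(2^{(1−ε)γd²}).*

The algorithm of [1] solves the instances in (b) in 2^{γd²+O(d)} operations. Its exponent is therefore asymptotically optimal for the voting problem above, with as many as 2^d voters. When abstention is forbidden we obtain the following.

**Theorem 2.** *Assume SETH, fix ε > 0, and consider OPEN HEMISPHERE for lists of n vectors from {−1,1}^d.*

*(a) It cannot be solved in time 2^{(1/4−ε)d²} n^{O(1)}.*

*(b) For every sufficiently small γ > 0, the instances with n ≤ 2^{γd} cannot be solved in time O(2^{(1−ε)γd²}).*

A function τ: {0,1}^d → {−1,1} is a *threshold function* if τ(a) = 1 exactly when Φ(a) ≥ θ, for some linear form Φ and real number θ. The following basic problem of threshold logic is another special case of OPEN HEMISPHERE.

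NEAREST THRESHOLD FUNCTION: Given all N = 2^d values of f: {0,1}^d → {−1,1}, find the least number of values that must be changed to make f a threshold function.

There are 2^{(1+o(1))d²} threshold functions [9], and the algorithm of [1] solves this problem in N^{log N+O(1)} operations.

**Theorem 3.** *Under ETH there is a c > 0 such that NEAREST THRESHOLD FUNCTION cannot be solved in time O(N^{c log N}), and OPEN HEMISPHERE for sets of distinct vectors from {−1,1}^d cannot be solved in time O(2^{cd²}).*

Under ETH, then, NEAREST THRESHOLD FUNCTION is neither polynomial nor NP-hard. In this it resembles the computation of the VC dimension [10].

Earlier lower bounds are of two kinds. NP-hardness is known for Boolean vectors even for weak approximation [4], but such reductions give no more than 2^{Ω(d)}. Bounds of the form n^{Ω(d)} follow from ETH [5], and explicit exponents have been derived from the k-SUM and affine degeneracy conjectures [6,7]; see also [8] for the planar case. These reductions use coordinates that grow with n. Writing O(log n)-bit coordinates in binary multiplies the dimension by about log n, which again leaves 2^{Ω(d)}. We know of no earlier bound beyond 2^{Ω(d)} for bounded coordinates. The closest result in spirit is the tight bound of [11] for integer programs with small coefficients and few constraints.

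To do better we must store about log n Boolean variables in each coordinate of x. A direct way to read them is to reserve about log n coordinates as a ruler, holding the values 1, 2, 4, …. We do this in Section 4. When n is exponential in d, however, the ruler wastes a constant fraction of the dimensions. The proof of Theorem 1, in Section 3, uses only o(d) auxiliary coordinates. It stores the assignment in the multiples tx modulo 1, and reads them through Fourier series with nonnegative terms.

Several ingredients have precedents. Residues modulo primes are used to encode assignments in [12,13]. Nonnegative Fourier transforms are a standard tool in Littlewood–Offord theory [14]. That small matrices can force weights of size 2^{Ω(d log d)} is shown in [15,16]. The labels in Lemma 2.1 are orthogonal representations of the kind studied in [17], and the estimate in Lemma 4.3 follows [18].

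## 2. Two preliminary constructions

By a *formula* we mean a CNF formula on V variables in which each clause has at most k variables, all distinct, and each variable shares a clause with at most Δ others. Here k and Δ are constants, and V is large.

We use the sparsification lemma [3], followed by branching on the few variables of high degree. Under ETH, there are k, Δ and c > 0 for which satisfiability of formulas has no O(2^{cV}) algorithm. Under SETH, for every δ > 0 there are k and Δ for which it has no O(2^{(1−δ)V}) algorithm. The same holds for randomized SETH.

Our first lemma arranges the variables in an almost full matrix, in such a way that the variables of a clause do not interfere when their rows, or their columns, are added.

**Lemma 2.1.** *For every Δ and prime q there are an integer r and a set 𝒜 ⊆ {1,…,r}² with the following property. In polynomial time one can give each variable v of a formula a row type α(v) and a column type β(v) such that*

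1. *(α(v),β(v)) ∈ 𝒜;*
2. *(α(u),β(v)) ∉ 𝒜 whenever u ≠ v share a clause;*
3. *each pair is given to at most (1+o(1))V/((1−1/q)r²) variables.*

In particular, the variables of a clause have distinct row types and distinct column types.

*Proof.* The types are the r nonzero vectors of 𝔽_q^{2Δ+1}, and 𝒜 consists of the pairs with α·β ≠ 0. Thus |𝒜| ≥ (1−1/q)r².

Call two variables neighbors if they share a clause. Color this graph properly with Δ+1 colors, and treat the color classes in turn. Give each variable a uniformly random pair from 𝒜 among those that satisfy condition 2, in both orders, with its previously treated neighbors. Such a pair exists. Indeed, α and β are confined to subspaces of dimension at least Δ+1, and two such subspaces cannot be orthogonal.

The process is invariant under the maps (α,β) ↦ (Tα, λ(T^{−1})^⊤β), with T invertible and λ ≠ 0. These act transitively on 𝒜, so the pair of each variable is uniform on 𝒜. That pair depends only on the random choices made within distance Δ of the variable. Hence the number of uses of a given pair has mean V/|𝒜| and variance O(V).

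The sum of the squared deviations of these numbers from their mean has O(V²) terms, each depending on a bounded number of random choices. The method of conditional expectations therefore finds, in polynomial time, an outcome for which this sum is O(V). ∎

Our second lemma converts affine inequalities into vectors with small coordinates. Let D be large and let J = 2^{⌊(log D)/2⌋}. Call U *suitable* if U = 2^{O(D)} and U = J^L for a positive multiple L of J. Consecutive such powers differ by a factor 2^{O(√D log D)}.

Given a suitable U and an integer h ≥ 4, a *test* is an inequality

±(a·x − c − e/U) ≥ 0

in the unknown x ∈ [0,1]^D. Here a ∈ {−B,…,B}^D, and c and e are integers with |c| < 2^h and 0 < |e| < 2^h. A point *passes* the test if the left side is positive. It *nearly passes* if the left side exceeds −1/U.

**Lemma 2.2.** *From a list of n₀ tests one can construct in polynomial time an integer n₁ and a list K of O((D+h)(n₀+1)) vectors from {−B,…,B}^d, where d = D + 4h + O(D/log D), such that*

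1. *if some point passes T tests, some open hemisphere contains at least n₁+T vectors of K;*
2. *if no point nearly passes more than T tests, no closed hemisphere contains more than n₁+T vectors of K.*

*The first D coordinates of each vector form the vector ±a of a test, a signed unit vector, or zero.*

*Proof.* We describe each vector by its homogeneous inequality. The unknowns are

X₁,…,X_D; z; y₁,…,y_{2h}; w₀,…,w_L; v₀,…,v_{L−1}; f₀,…,f_{h−1}; u₀,…,u_{h−1}.

We abbreviate f = w₀ and u = w_L, and write A ≈ A′ for the two inequalities −z ≤ A−A′ ≤ z. Let Γ be a Hadamard matrix of order J. The *required* inequalities are the following.

- y_j ≥ z + Σ_{i<j} y_i for each j, and f ≥ z + Σ_i y_i.
- For g = 0, J, …, L−J, coordinate by coordinate,

  (v_g,…,v_{g+J−1}) ≈ Γ(w_g,…,w_{g+J−1}) and (w_{g+1},…,w_{g+J}) ≈ Γ^⊤(v_g,…,v_{g+J−1}).
- f_j ≈ f + Σ_{i<j} f_i and u_j ≈ u + Σ_{i<j} u_i for each j.
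- 0 ≤ X_i ≤ u for each i.

Each is repeated n₀+1 times, and n₁ is the resulting total. For each test we add the inequality ±(a·X − [c] − [e]) ≥ 0. Here [c] is the signed sum of the u_j given by the binary expansion of c, and [e] is formed likewise from the f_j.

For statement 1, we may move the point x into the interior of the cube. Take f = 1, let every relation ≈ hold with equality, and put X = Ux. Take y_j = 3^j z with z > 0 small. All required inequalities then hold strictly, as do the inequalities of the tests that x passes.

For statement 2, a hemisphere that misses a required vector contains fewer than n₁ vectors. So consider a nonzero solution of the required inequalities. It has z ≥ 0 and f ≥ 2^{2h}z. Moreover f > 0, since f = 0 forces every unknown to vanish.

As Γ^⊤Γ = JI, we have |w_{j+1} − Jw_j| ≤ (J+1)z. Summing a geometric series gives |u/U − f| ≤ 3z. By induction |f_j − 2^j f| ≤ 2^j z, and likewise for the u_j. Consequently

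|[c] + [e] − (c + e/U)u| ≤ 5·2^h z < f/2 ≤ u/U.

Thus X/u nearly passes every test whose inequality holds. ∎

## 3. Hardness of the HEMISPHERE problems for bounded coordinates

Theorem 1 is a consequence of the following reduction.

**Proposition 3.1.** *Fix B, a prime q ≥ 3, and a rational γ with 0 < γ < log(B+1). From a formula one can construct, in time 2^{o(V)}, a family of pairs (K,T). Each K is a list of 2^{O(d)} vectors from {−B,…,B}^d, where V = (1−2/q+o(1))γd², and*

1. *if the formula is satisfiable, then for some pair an open hemisphere contains at least T vectors of K;*
2. *otherwise, for every pair all closed hemispheres contain fewer than T vectors of K.*

*A randomized version of the construction has, with probability 1−o(1), the same properties and lists of length at most 2^{(γ+o(1))d}.*

For real s, let ‖s‖ be the distance from s to the nearest integer, and let χ(s) = exp(2π√−1·s). Distances in the torus 𝕋^D = (ℝ/ℤ)^D are taken in the maximum norm.

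### Storing an assignment

Take r and the types from Lemma 2.1. Choose D and a power of two b = Θ(D/log³D) so that rb divides D and V = (1−2/q+o(1))γD². Put E = ⌈D/log²D⌉, so that b log D = O(E).

Take the primes between D/log D and γD ln 2, discarding fewer than r of them so that r divides their number m. Let M be their product. By the prime number theorem,

m = (γ+o(1))D/log D and M = 2^{(γ+o(1))D}.

The letter p will range over these primes.

Consider a matrix with rows 1,…,D and one column for each p. Divide the rows into *blocks* of size b. Distribute the row types evenly among the blocks, and the column types evenly among the columns. A *cell* is the intersection of a block and a column. It is *active* if its pair of types is in 𝒜, and *blank* otherwise.

Each entry of an active cell has room for a word of log b bits. Each pair in 𝒜 thus has room for Dm(log b)/r² = (γ+o(1))D²/r² bits. By Lemma 2.1 we can give every variable its own bit, in a cell of its own types.

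A vector φ ∈ 𝕋^D is *legal for p* if it vanishes on the blank cells of column p, and its coordinates on each active cell of that column are a permutation of 1/p, 2/p, …, b/p.

A *dictionary* consists of a nondecreasing map π: {1,…,b} → {0,…,b−1} for each active cell. An entry u/p of the cell stands for the binary word π(u). A dictionary and legal vectors φ^p, one for each p, determine an assignment. Sorting the words in each cell shows that every assignment arises in this way.

There are at most 4^{Dm} = 2^{o(V)} dictionaries. We try them all, and from now on consider one of them.

### Polynomials that check the assignment

We use two trigonometric polynomials with values in [0,1]. The first is σ(s) = sin²(πs), which has degree 1 and satisfies σ(s) ≥ 4‖s‖². The second is the normalized Fejér kernel

κ(s) = |(B+1)^{−1} Σ_{j=0}^{B} χ(js)|² = Σ_{|j|≤B} ν(j)χ(js), where ν(j) = (B+1−|j|)/(B+1)².

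Write ν(a) = ∏ν(a_i) for a ∈ {−B,…,B}^D. This is a probability distribution. For φ ∈ 𝕋^D put A(φ) = ∏κ(φ_i).

The coordinates of a legal vector are O(1/log²D), and κ(s) = 1 − O(s²). Hence

(1) A(φ) ≥ 2^{−E} whenever all ‖φ_i‖ = O(1/log²D).

All vectors legal for p have the same value of A, which we call A_p.

An *elementary product* is obtained from A by replacing at most kb of its factors κ(φ_i) by translates σ(φ_i − s_i). It takes values in [0,1], its frequencies lie in {−B,…,B}^D, and its mean is at most (B+1)^{−D+kb}.

Let Q_p be the sum of the following elementary products:

- for each row i in a blank cell of column p, the product with the single replacement σ(φ_i);
- for each block I that is active in column p, and each u ∈ {1,…,b}, the product with the replacements σ(φ_i − u/p) for all i ∈ I.

Next let C be a clause. Suppose its j-th variable lies in row i_j, block I_j and column p_j. By Lemma 2.1 these blocks are distinct, these columns are distinct, and the cell (I_j, p_{j′}) is blank for j ≠ j′. For each choice of entries u_j/p_j in the positions (i_j,p_j) that falsifies C, take the elementary product with the replacements

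σ(φ_i − u_j/p_j), for all j and all i ∈ I_j∖{i_j}.

Let Q_C be the sum of these products. Finally put

Λ = 2^{2E}D^{6kb} = 2^{O(E)} and G_p = A/A_p − ΛQ_p.

**Claim 1.** *If φ is legal for p, then G_p(φ) = 1. If G_p(φ) > 0, then φ is within D^{−3} of a vector legal for p, and G_p(φ) ≤ 1 + O(D^{−2}).*

At a legal vector every product in Q_p has a zero factor, which gives the first statement.

Suppose G_p(φ) > 0. Since κ ≤ 1, each product in Q_p is at least A(φ) times the product of its σ-factors. The latter is therefore less than 1/(ΛA_p) ≤ D^{−6b}, so one of these factors is less than D^{−6}. It follows that ‖φ_i‖ < D^{−3} on blank cells, and that in an active cell every u/p is within D^{−3} of some coordinate. Distinct values u need distinct coordinates, because p = O(D). So φ is within D^{−3} of a legal vector. Since ln κ is Lipschitz near 0, we get A(φ)/A_p ≤ 1 + O(D^{−2}). ∎

**Claim 2.** *Let legal vectors φ^p be given, and put φ^C = Σ_j φ^{p_j}. If their assignment satisfies C, then Q_C(φ^C) = 0. Otherwise ΛQ_C(φ) ≥ 2^E for every φ within kD^{−3} of φ^C.*

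On the block I_j the vector φ^C agrees with φ^{p_j}, and so is a permutation of 1/p_j, …, b/p_j. The value u_j/p_j is missing from I_j∖{i_j} exactly when it occurs in row i_j. A product in Q_C can therefore be nonzero at φ^C only if its values u_j/p_j are the actual entries. This gives the first statement.

If the actual entries falsify C, consider their product at φ. Each σ-factor has its argument at distance at least 1/(2p_j) from the integers, and is thus at least D^{−3}. By (1), the κ-factors multiply to at least 2^{−E}. So Q_C(φ) ≥ 2^{−E}D^{−3kb}. ∎

### The objective function

Put ω(t) = 1/(1+(t/M)²). For a function g on 𝕋^D and θ, x ∈ 𝕋^D, define

S[g,θ](x) = Σ_{t∈ℤ} ω(t) g(tx − θ),

Z(x) = S[A,0](x) − 1 = Σ_{t≠0} ω(t)A(tx).

The nonnegative quantity Z(x) measures how closely the multiples of x return to the origin.

Let R be a prime between (2B+1)^{2D} and twice that number. For λ ∈ {0,…,R−1}, define ξ ∈ 𝕋^D by ξ_i = λ(2B+1)^{i−1}/R. We try all 2^{O(D)} values of λ. Put t_p = M/p and t_C = Σ_j t_{p_j}, and define

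F(x) = Σ_p S[G_p, t_pξ](x) − Λ Σ_C S[Q_C, t_Cξ](x) − ΛZ(x).

Altogether D^{O(1)} elementary products occur here, each with a coefficient of absolute value at most Λ.

**Claim 3.** *If the formula is satisfiable, then for some dictionary and some λ there is an x with F(x) ≥ m − o(1) and Z(x) = o(1).*

Choose a dictionary and legal vectors φ^p that give a satisfying assignment. By the Chinese remainder theorem there is a y ∈ (M^{−1}ℤ)^D with t_p y = φ^p in 𝕋^D for every p. Let λ be uniformly random, and put x = ξ + y.

Each series in F has a shift t₀ξ, where t₀ is t_p, t_C or 0. Its term of index t is evaluated at (t−t₀)ξ + ty. By Claims 1 and 2, the terms with t = t₀ contribute

Σ_p ω(t_p) ≥ m − Σ_p p^{−2} = m − o(1).

The series Z has no such term.

It remains to bound the other terms. Let g be an elementary product. For a nonzero frequency a, the integer Σ a_i(2B+1)^{i−1} is nonzero and has absolute value less than R. So if R does not divide t−t₀, the expectation of g((t−t₀)ξ + ty) equals the mean of g. Also Σ_t ω(t) ≤ 4M. Since |t₀| ≤ M, the indices t ≠ t₀ congruent to t₀ modulo R have total weight O(M²/R²).

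The expected sum of the absolute values of all the other terms, including those of ΛZ, is therefore at most

D^{O(1)}Λ·(4M(B+1)^{−D+kb} + O(M²/R²)).

This is 2^{−Ω(D)}, because γ < log(B+1). Some value of λ does at least as well as the expectation. ∎

**Claim 4.** *If F(x) + Z(x) ≥ m − 1/4 for some dictionary, λ and x, then the formula is satisfiable.*

Let 𝒯_p be the set of integers t with G_p(tx − t_pξ) > 0. If 𝒯_p is empty, put ω_p = 0. Otherwise let s_p be an element of least absolute value, and put ω_p = ω(s_p).

Let t be any other element of 𝒯_p. Then |t−s_p| ≤ 2|t|, so ω(t) ≤ 4ω(t−s_p). By Claim 1, (t−s_p)x is within 2D^{−3} of a difference of two legal vectors. Thus A((t−s_p)x) ≥ 2^{−E} by (1). The weights ω(t) of these other elements therefore sum to at most 4·2^E Z(x). Using Claim 1 again,

S[G_p, t_pξ](x) ≤ (1+O(D^{−2}))ω_p + 8·2^E Z(x).

Since Λ ≥ 8m2^E + 1, we obtain

m − 1/4 ≤ F(x) + Z(x) ≤ Σ_p ω_p + o(1) − Λ Σ_C S[Q_C, t_Cξ](x).

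Every ω_p is at most 1, and every Q_C is nonnegative. Two facts follow. First, ω_p ≥ 1/2 for every p, so s_p exists and |s_p| ≤ M. Second, ΛS[Q_C, t_Cξ](x) < 1 for every clause.

Let φ^p be a legal vector within D^{−3} of s_p x − t_pξ. Suppose the resulting assignment falsifies a clause C, and put t = Σ_j s_{p_j}. Then ω(t) ≥ 1/(1+k²), and tx − t_Cξ is within kD^{−3} of φ^C. By Claim 2, this single term contributes at least 2^E/(1+k²) > 1 to ΛS[Q_C, t_Cξ](x). All the other terms are nonnegative, so we have a contradiction. ∎

### From the objective function to hemispheres

Poisson summation gives

Ω(s) := Σ_t ω(t)χ(ts) = πM Σ_{c∈ℤ} exp(−2πM|s−c|).

This is a decreasing function of ‖s‖. It satisfies Ω(0) ≤ 4M, and ln Ω is 2πM-Lipschitz. Expanding the elementary products in Fourier series and taking real parts, we get

(2) F(x) = Λ + Σ_a c_a Ω(a·x) and 1 + Z(x) = Σ_a ν(a)Ω(a·x).

Here a ranges over {−B,…,B}^D and the c_a are real. A σ-factor has Fourier coefficients of modulus at most 1, while ν(j) ≥ (B+1)^{−2}. Hence

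|c_a| ≤ Hν(a), for an integer H = 2^{O(E)}.

All real coefficients used below can be computed to D³ binary places in time 2^{O(D)}, and the resulting errors are negligible.

We next replace Ω by a step function. Let U be the least suitable number with U ≥ DHM, and put e* = ⌈D²U/M⌉ = 2^{O(E)}. For 1 ≤ e ≤ e*, put

μ_e = Ω(e/U) − Ω((e+1)/U) ≥ 0.

Write 1[·] for the indicator of a condition. By telescoping and the Lipschitz bound, for either choice of sign,

(3) Σ_e μ_e 1[‖s‖ ≤ (e±1)/U] = (1+O(M/U))Ω(s) + O(exp(−D²)).

For a parameter η > 0, let w_{a,e} be c_aμ_e/η rounded to an adjacent integer. Define

W^±(x) = Σ_{a,e} w_{a,e} 1[‖a·x‖ ≤ (e ± sgn c_a)/U].

**Claim 5.** *The rounding can be done deterministically, with Σ|w_{a,e}| = 2^{O(D)}, so that*

(4) *|Λ + ηW^±(x) − F(x)| ≤ (1+Z(x))/50 for all x ∈ [0,1]^D.*

*It can also be done at random so that, with probability 1 − 2^{−Ω(D³)}, both (4) and Σ|w_{a,e}| ≤ M2^{O(E)} hold.*

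Without rounding, the error in (4) would be O((1+Z(x))/D), by (2) and (3). For the deterministic version, let 1/η be D times the number of pairs (a,e). Rounding then adds at most 1/D to the error.

For the randomized version, take η = 1/(HD³) and round independently and without bias. Put

Y(x) = Σ_{a,e} ν(a)μ_e 1[‖a·x‖ ≤ (e+1)/U] ≤ 2(1+Z(x)).

For fixed x, the rounding error in ηW^±(x) is a sum of independent centered variables. Each has absolute value at most η, and their total variance is at most ηHY(x). By Bernstein's inequality, the absolute error exceeds (1+Y(x))/400 with probability 2^{−Ω(D³)}.

This event depends only on the face containing x in an arrangement of 2^{O(D)} hyperplanes. There are 2^{O(D²)} faces, so a union bound gives (4). Finally, Σ|w_{a,e}| has expectation at most 4HM/η. By the same inequality it is at most 8HM/η, except with probability 2^{−Ω(D³)}. ∎

For each (a,e) and each integer c with |c| ≤ BD, we now create |w_{a,e}| copies of a pair of tests. If w_{a,e} > 0, the pair is

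a·x ≥ c − e/U and a·x ≤ c + e/U.

If w_{a,e} < 0, both inequalities are reversed. Outside the slab that it bounds, a pair has one true inequality. Inside the slab it has two in the first case and none in the second.

Let n₀ be the total number of tests. Allowing a margin of 1/U at the boundaries of the slabs, we see that a point x passes at least n₀/2 + W^−(x) tests, and nearly passes at most n₀/2 + W^+(x).

Apply Lemma 2.2 with h = O(E). This gives a list K in dimension d = D + O(D/log D). Put

T = n₁ + ⌈n₀/2 + (m − 1/8 − Λ)/η⌉.

If the formula is satisfiable, Claim 3 and (4) give an instance and a point x with Λ + ηW^−(x) > m − 1/8. So some open hemisphere contains at least T vectors. If it is unsatisfiable, Claim 4 and (4) give Λ + ηW^+(x) < m − 1/8 for every instance and every x. So every closed hemisphere contains fewer than T vectors.

There is one instance for each dictionary and each λ, which makes 2^{o(D²)} in all. Claim 5 gives the bounds on their lengths and, by a union bound, the probability of success. This proves Proposition 3.1. ∎

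*Proof of Theorem 1.* In part (a), put γ = log(B+1). In both parts, apply Proposition 3.1 with a large prime q and a rational γ′ < γ close to γ. Use the deterministic version for (a) and the randomized version for (b). In (b) the lists have at most 2^{γd} vectors, and we repeat the assumed algorithm O(V) times on each to reduce its error.

In either case satisfiability is decided in time 2^{(ρ+o(1))V}, where

ρ = (1−ε)γ / (γ′(1−2/q)).

We can make ρ < 1 − ε/2, independently of k and Δ. This contradicts the hypothesis. ∎

## 4. Boolean vectors and truth tables

Call a list of vectors from {−1,0,1}^d *D-unmixed* if, in each vector, the first D coordinates are all nonnegative or all nonpositive. Every such list is 0-unmixed. We begin with the simpler reduction mentioned in Section 1, which uses a full ruler.

**Lemma 4.1.** *Fix a prime q ≥ 3 and a rational γ > 0. Satisfiability of a formula reduces in time 2^{O(√V)} to OPEN HEMISPHERE for a D-unmixed list of D^{O(1)}2^{γD} vectors in dimension (1+4γ+o(1))D, where V = (1−2/q+o(1))γD².*

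*Proof.* Take D divisible by r, distribute the row types evenly among D rows, and put ℓ = ⌈γD/r⌉. A row i of type α holds an integer Y_i with r digits in base k2^ℓ. Its digit in position β is less than 2^ℓ if (α,β) ∈ 𝒜, and is zero otherwise. By Lemma 2.1, each variable can be given its own bit in a digit of its own types.

When the rows of a clause are added there are no carries. For each variable v of the clause, the digit in position β(v) of the sum comes from the row of v alone. The sum therefore determines whether the clause is satisfied.

We thus have one condition for each row and one for each clause. Each says that a sum Σ_{i∈I} Y_i, with |I| ≤ k, lies in a given set of O(2^{γD}) integers.

Put G = 2k+3, and take a suitable U ≥ G(k2^ℓ)^r. For each condition and each of its permitted values y, create the two tests

(Gy−1)/U ≤ Σ_{i∈I} x_i ≤ (Gy+1)/U.

Every point passes at least one test of each pair. It nearly passes both only if |UΣ_{i∈I} x_i − Gy| < 2, and this can happen for at most one y in each condition.

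Let T be the number of pairs plus the number of conditions. A satisfying assignment gives the point x_i = GY_i/U, which passes T tests. Conversely, suppose a point nearly passes T tests. Then it selects a value y for every condition, and the row conditions define integers Y_i. For a clause condition we get G|Σ_{i∈I} Y_i − y| < 2k+2, so the sum equals y and the clause is satisfied.

Lemma 2.2, with h = γD + O(1), completes the proof. ∎

A *demand* is a pair (a,s) with a ∈ {0,1}^{d′} and s = ±1. A threshold function τ *meets* it if τ(a) = s. Every threshold function has a representation without ties. Hence meeting the most demands in a list is the same problem as OPEN HEMISPHERE for the vectors

(5) s·(2a₁−1, …, 2a_{d′}−1, 1) ∈ {−1,1}^{d′+1}.

**Lemma 4.2.** *OPEN HEMISPHERE for a D-unmixed list of n vectors in dimension d reduces in polynomial time to meeting the most demands in a list of O(dn) demands, with d′ = 2d − D + 3.*

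*Proof.* Let I = {0} ∪ {D+1,…,d}. Name the unit vectors of {0,1}^{d′} as e_i (0 ≤ i ≤ d), ē_i (i ∈ I) and e_*. Include n+1 copies of each of the demands

(e_*, −1), (e_* + e_i + ē_i, 1) for i ∈ I, and (Σ_{i∈I}(e_i + ē_i), −1).

Suppose that the threshold function given by Φ and θ meets all of these. Put x_i = Φ(e_i) for 1 ≤ i ≤ d, and δ_i = Φ(e_i + ē_i) for i ∈ I. Then

(6) δ_i ≥ θ − Φ(e_*) > 0 and Σ_{i∈I} δ_i < θ.

For a vector P whose first D coordinates are nonnegative, let a(P) be the sum of the e_i with P_i = 1 and the ē_i with P_i = −1. Then

Φ(a(P)) = x·P + Σ_{P_i=−1} δ_i.

For each such P in the list, include the demand (a(P), 1). For every other P, include (a(−P) + e_* + e₀ + ē₀, −1). In both cases (6) shows that meeting the demand implies x·P > 0.

Conversely, let x be given, and scale it so that its positive inner products with the list are at least 3. Take Φ(e_i) = x_i, Φ(e₀) = 0, θ = 1, δ_i = 1/(2d+2), and Φ(e_*) = 1 − δ₀. This meets all the repeated demands, and the demand of every P with x·P > 0.

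An optimal threshold function must meet all the repeated demands. So the two optima differ by a known number. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 1(a) with B = 1 and Lemma 4.2 with D = 0, since the dimension becomes 2d+4.

For (b), combine Lemmas 4.1 and 4.2, replacing γ by a slightly smaller rational if necessary. We obtain D^{O(1)}2^{γD} vectors of the form (5) in dimension d = (1+8γ+o(1))D. Their number is at most 2^{γd}. The assumed algorithm would decide satisfiability in time 2^{(ρ+o(1))V}, where

ρ = (1−ε)(1+8γ)²/(1−2/q).

This is less than 1 − ε/2 when γ is small and q is large. ∎

A truth table places exactly one demand on every point. We must therefore simulate both repeated demands and points with no demand.

**Lemma 4.3.** *Meeting the most demands in a list of n demands on {0,1}^{d′} reduces to NEAREST THRESHOLD FUNCTION on O(d′ + log n) variables, in time polynomial in the length of the truth table.*

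*Proof.* Let w_a be the sum of the signs demanded at a. It suffices to find the integer OPT = max_τ Σ_a w_a τ(a).

Let W be the least power of two with W ≥ n. Choose functions g_a: 𝔽₂^{log 2W} → {−1,1} with mean w_a/W. Let 𝔽 be the field with Q = (16W²2^{d′})³ elements, written as bit strings. Let π: 𝔽 → 𝔽₂^{log 2W} be linear and onto. Define

f(a,z,z′) = g_a(π(zz′)) for z, z′ ∈ 𝔽.

The Fourier expansion of g_a expresses f(a,z,z′) − w_a/W as a combination of fewer than 2W functions ψ(zz′), with coefficients of modulus at most 1. Each ψ is a nontrivial additive character of 𝔽, so (ψ(zz′)) is a Hadamard matrix. By the Cauchy–Schwarz inequality, its sum over a rectangle X × X′ has modulus at most (Q|X||X′|)^{1/2}.

Let τ be a threshold function of (a,z,z′), and fix a. Sort the rows z by their contribution to the linear form, and cut them into Q^{1/3} strips of Q^{2/3} rows. In each strip, the columns on which τ is constant form two rectangles, one for each sign. Each column is nonconstant in at most one strip. Therefore

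|Σ_{z,z′} ψ(zz′)τ(a,z,z′)| ≤ 2Q^{1/3}·Q^{4/3} + Q·Q^{2/3} = 3Q^{5/3}.

It follows that

| WQ^{−2} Σ_{a,z,z′} f(a,z,z′)τ(a,z,z′) − Q^{−2} Σ_{z,z′} Σ_a w_a τ(a,z,z′) | ≤ 6W²2^{d′}Q^{−1/3} < 1/2.

For fixed z and z′, the function τ(·,z,z′) is a threshold function. The second expression is thus at most OPT, and it equals OPT for some τ that ignores z and z′. So OPT is the integer nearest to WQ^{−2} max_τ Σ fτ. This maximum is the length of the truth table minus twice the distance from f to the nearest threshold function. ∎

*Proof of Theorem 3.* Apply Lemma 4.1 with γ = 1 and q = 3, and then Lemmas 4.2 and 4.3. A formula on V variables becomes, in time 2^{O(√V)}, a truth table on O(√V) variables. An O(N^{c log N}) algorithm would decide satisfiability in time 2^{O(cV)}, which contradicts ETH when c is small.

The vectors (5) obtained from a truth table are distinct, which gives the second statement. ∎

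## 5. Closing remarks

Under ETH, bounding the coordinates leaves the HEMISPHERE problems with a 2^{Θ(d²)} dependence on the dimension, by Proposition 3.1. Under randomized SETH we have also determined the leading constant for lists of 2^{γd} vectors from {−B,…,B}^d, whenever γ ≤ log(B+1).

Some constants remain undetermined. If the length of the list is unrestricted, SETH places the coefficient of d² between log(B+1) and log(2B+1). The ratio of these bounds tends to 1 as B grows, but they differ for every fixed B. Our sharp bounds also use repeated vectors. For distinct vectors and for truth tables we have obtained only the order of the exponent.

For lists of vectors from {−1,1}^d, SETH places the coefficient for OPEN HEMISPHERE between 1/4 and 1. The proof of Claim 4 does not extend to this case, because a nonzero trigonometric polynomial with all its frequencies in {−1,1}^d cannot be nonnegative. We leave open whether the coefficient is 1, that is, whether it is essentially optimal to try every threshold function.
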